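\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Dmid}{\Delta_{\mathrm{mid}}}
\newcommand{\Dapp}{\Delta_{\mathrm{app}}}
\newcommand{\Dtot}{\Delta_{\mathrm{tot}}}
\newcommand{\newpara}[1]{\vskip 0.25cm \noindent \textbf{#1}}

\title{A Midpoint Proof of the Robust Guarantee\\ for Endogenous End-to-End Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
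\maketitle

\begin{abstract}
When past decisions have shaped the data, models that fit equally well can recommend very different actions. Cristian, Harsha, Perakis and Quanz hedge against all models whose task loss is nearly minimal. Their main theorem says how much slack is enough for this set to contain the best model of the class with high probability. We give a short, self-contained proof of that theorem. It rests on one inequality between two real numbers, which compares two forecasts with their midpoint, followed by Markov's inequality. It needs neither Freedman's inequality nor Hoeffding's lemma, and it computes no variance. The same lines cover misspecified classes, which the original statement includes but the original proof does not treat. They also show that the misspecification term can be dropped when the predicted costs form a convex set.
\end{abstract}

\section{Introduction}

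A retailer learns about demand only at the prices it has actually charged. Two demand models may therefore agree on the whole sales record and still disagree about which price is best. \citet{chpq} propose a remedy in three steps: (1) score each model by the squared error of the \emph{costs} it predicts; (2) keep every model whose score is within $\epsilon$ of the best; and (3) choose the decision whose worst predicted cost over these models is lowest.

The protection this offers depends on the right model surviving step (2). Their main guarantee, Theorem~2 of their paper, states that the best model $f^*$ of the class survives with probability at least $1-\delta$ when the radius is
\begin{equation}\label{eq:source}
\frac{8}{N}\log\frac{|\cN_\gamma|}{\delta}+3M\gamma+\Delta .
\end{equation}
Here $N$ is the sample size, $\cN_\gamma$ is a $\gamma$-covering of the class, $M$ is a Lipschitz constant and $\Delta$ is the error of $f^*$. The historical decisions may have been adaptive.

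This paper gives a simpler proof. The usual arguments compare $f^*$ and a rival model by centering at the true expected cost and then controlling the noise. We compare the two models with their average. The comparison is deterministic and holds at every data point.

\subsection{Contributions}

\begin{enumerate}
\item We prove the guarantee \eqref{eq:source}, for adaptive data and with no loss in any constant, from an elementary inequality (Lemma~\ref{lem:mid}). The proof in Appendix~\ref{app:proofs} uses only Taylor's theorem, the tower property, Markov's inequality and a union bound.
\item We account for the term $\Delta$. The original proof uses that $f^*$ predicts the expected cost exactly, and $\Delta$ never enters it. Our proof makes no such assumption, and it allows a smaller quantity in place of $\Delta$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}).
\item We spell out two conventions that the original statement leaves implicit and its proof relies on: the scale of the cost function, and the sense in which $f^*$ is optimal. Appendix~\ref{app:examples} shows that the statement can fail without them.
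\end{enumerate}

\subsection{Related Work}

The closest results concern least-squares confidence sets in bandit problems whose model class contains the true regression function. \citet[Lemmas 4.1 and 4.2]{agarwal} bound the variance of a loss difference by a squared distance and identify that distance with the mean of the difference. They then apply Freedman's inequality and absorb the variance into the mean. \citet{foster} follow this route to the threshold $8\log(|\cF|/\delta)$, and \citet{chpq} combine it with a covering. A second route, taken by \citet{russo} and \citet{ayoub}, splits the loss difference into a squared distance and a noise term and uses a sub-Gaussian bound on the noise. For bounded costs, that bound is Hoeffding's lemma. Both routes need further work under misspecification; see for example \citet[Appendix B]{chen}. We retain their common outer steps, namely an exponential supermartingale and a union bound over the models or a covering, and claim no novelty for these. Lemma~\ref{lem:mid} replaces everything else.

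Our argument also draws on the theory of fast rates. The one-step estimate \eqref{eq:step} is a conditional form of the approximate \emph{central condition} of \citet{vanerven}. The benefit of convexity for the squared loss goes back to \citet{lee}. Comparing a risk minimizer with a midpoint is how \citet{bjm} derive variance bounds for convex classes, and \citet{mendelson} uses midpoints to learn with non-convex ones. We apply that idea directly to the exponential of the loss difference, so that the variance bound is bypassed. We are not aware of an earlier use of Lemma~\ref{lem:mid}.

Finally, \citet{dey} study sets of near-minimizers of the empirical loss as confidence sets for a risk minimizer. They assume independent data and argue through uniform convergence.

\section{Endogenous learning with the task loss}\label{sec:setting}

A decision $v$ is taken in a context $x$. An outcome $z$ is then drawn from a law $Z|v,x$, and the cost is $c(v,z)$. We observe $N$ such triples and write $\cH^{n}$ for the first $n$ of them.

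\begin{assumption}[Adaptive data]\label{ass:data}
In round $n$, the context $x_n$ is a fresh draw from a fixed distribution, the decision $v_n$ is chosen on the basis of $\cH^{n-1}$, and $z_n$ is drawn from $Z|v_n,x_n$.
\end{assumption}

A model $f$ in the class $\cF$ forecasts the outcome, and so predicts the cost $g_f(x,v)=c(v,f(x,v))$. It is convenient to score arbitrary cost predictors, including those that come from no model.

\begin{definition}[Loss and risk]
For a measurable function $g(x,v)$ with values in $[0,1]$, let
\[
\ell_n(g)=\bigl(g(x_n,v_n)-c(v_n,z_n)\bigr)^2,
\qquad
r_n(g)=\E\bigl[\ell_n(g)\mid\cH^{n-1}\bigr].
\]
The \emph{task loss} and the \emph{risk} of $g$ are
\[
\cE(g)=\frac1N\sum_{n=1}^N\ell_n(g),
\qquad
R(g)=\frac1N\sum_{n=1}^N r_n(g).
\]
In all four symbols we write $f$ for $g_f$.
\end{definition}

The task loss is an average here, as it is in the proof of \citet{chpq}.

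\newpara{The best model.}
Throughout, $f^*$ is a fixed member of $\cF$ that minimizes the risk:
\begin{equation}\label{eq:opt}
R(f^*)\le R(f)\quad\text{almost surely, for every } f\in\cF .
\end{equation}
\citet{chpq} define $f^*$ as the minimizer of $\E_x\E_{z\sim Z|v,x}\,(g_f(x,v)-c(v,z))^2$ and leave $v$ unspecified. Their proof uses this optimality in every round, which implies \eqref{eq:opt}. Condition \eqref{eq:opt} holds under any adaptive policy if $f^*$ is a minimizer for each $v$. It also holds if the decisions are deterministic or i.i.d.\ and $f^*$ minimizes the objective averaged over them. Remark~\ref{rem:random} extends the result to a minimizer that depends on the data.

\newpara{The error of the best model.}
Let $\mu(x,v)=\E_{z\sim Z|v,x}\,c(v,z)$. The error $\Delta$ in \eqref{eq:source} can be read as the total error or as the approximation error,
\[
\Dtot=R(f^*),\qquad \Dapp=R(f^*)-R(\mu).
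\]
The second reading gives the stronger theorem, and $\Dapp=0$ when $g_{f^*}=\mu$. We handle both at once through the risk that can be saved by averaging $f^*$ with one other model,
\[
\Dmid=R(f^*)-\inf_{f\in\cF}R\Bigl(\frac{g_{f^*}+g_f}{2}\Bigr).
\]
A conditional mean minimizes squared error, so $R(g)\ge R(\mu)\ge0$ for every $g$. Hence
\begin{equation}\label{eq:deltas}
0\le\Dmid\le\Dapp\le\Dtot .
\end{equation}
These quantities may depend on the historical decisions. Any upper bound on them can be used in their place.

\section{The robust guarantee}\label{sec:robust}

The uncertainty set of radius $\epsilon$ is
\[
\cU_\epsilon=\{f\in\cF:\ \cE(f)\le\beta+\epsilon\},
\qquad
\beta=\inf_{f\in\cF}\cE(f).
\]
Models are indexed by a parameter $\theta$, and the distance between $f_\theta$ and $f_{\theta'}$ is $\|\theta-\theta'\|_2$. We write $\cN_\gamma$ for a smallest subset of $\cF$ that comes within distance $\gamma$ of every model. We take it to be finite, since otherwise there is nothing to prove.

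\begin{assumption}[Bounded and Lipschitz costs]\label{ass:lip}
Observed and predicted costs lie in $[0,1]$. For all $x$ and $v$, the map $\theta\mapsto f_\theta(x,v)$ is $M$-Lipschitz and the map $z\mapsto c(v,z)$ is $L$-Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:lip} hold, and let $f^*$ satisfy \eqref{eq:opt}. Fix $\gamma>0$ and $\delta\in(0,1)$, let $\Delta$ be any of the three errors in \eqref{eq:deltas}, and set
\[
\epsilon_N=\frac{8}{N}\log\frac{|\cN_\gamma|}{\delta}+2LM\gamma+\Delta .
\]
Then $f^*\in\cU_{\epsilon_N}$ with probability at least $1-\delta$. In particular, the radius \eqref{eq:source} suffices when $L\le3/2$.
\end{theorem}

The original statement does not display $L$. Its proof asserts that the task losses of two models at distance at most $\gamma$ differ by at most $3M\gamma$, which presupposes a normalization such as $L\le 3/2$. We use the Lipschitz conditions only to bound this same difference. Our proof therefore gives \eqref{eq:source} whenever that assertion is valid. Example~\ref{ex:scale} shows that \eqref{eq:source} can fail when it is not.

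\begin{corollary}\label{cor:linear}
In the setting of Theorem~\ref{thm:main}, suppose that $f_\theta$ is linear in $\theta$ and that $\theta$ ranges over the unit ball of $\mathbb{R}^d$. Then one may take
\[
\epsilon_N=\frac{8d\log(2N+1)+8\log(1/\delta)+2LM}{N}+\Dmid .
\]
The last term vanishes if $g_{f^*}=\mu$. It also vanishes if $c$ is affine in $z$, however misspecified the class may be.
\end{corollary}

The first case recovers the rate in Corollary~1 of \citet{chpq}. The second applies to pricing, where revenue is linear in demand. Example~\ref{ex:delta} shows that the last term cannot be dropped in general.

Both results come from the following inequality. In the application, $s$ and $t$ are the errors of two cost predictions at one data point, so that $(s+t)/2$ is the error of their average.

\begin{lemma}[Midpoint inequality]\label{lem:mid}
For all $s,t\in[-1,1]$,
\[
\exp\Bigl(\frac{s^2-t^2}{8}\Bigr)
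\le 1+\frac18\left[\frac{s^2-t^2}{2}+\left(s^2-\Bigl(\frac{s+t}{2}\Bigr)^2\right)\right].
\]
\end{lemma}

The right side is linear in the three squared errors, so taking expectations and averaging over rounds turns them into risks. The first term in the bracket is then at most $0$, because $f^*$ is optimal. The second is at most $\Delta$, by the definition of $\Dmid$.

\section{Conclusion}

The guarantee behind robust end-to-end learning follows from one deterministic inequality and Markov's inequality. Since the argument never separates signal from noise, correctly specified and misspecified classes need the same proof. The radius has to grow under misspecification only to the extent that averaging $f^*$ with another model would reduce the risk.

\appendix

\section{Example details}\label{app:examples}

These examples explain the conventions above and are not used in the proofs. In each of them $\delta=1/4$ and $N\to\infty$.

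\begin{example}[The scale of $c$ matters]\label{ex:scale}
Let $x$ be uniform on $\{1,\dots,2N\}$, let $z=0$, and let $c(v,z)=\min\{1,|z|/\tau\}$ with $\tau=N^{-2}$. Take $f_\theta(x,v)=\theta_x$, where $\theta\in\{0,\tau\}^{2N}$ has exactly $N$ nonzero entries. Then $M=1$, and every model has risk $1/2$, so any of them can serve as $f^*$. For $\gamma=\tau\sqrt{2N}$ we have $|\cN_\gamma|=1$, and \eqref{eq:source} is at most $1/2+O(1/N)$. At least $N$ contexts go unobserved, so $\beta=0$. But $N\cE(f^*)$ is binomial with parameters $N$ and $1/2$. Thus $f^*$ is excluded with probability at least $1/2-o(1)$.
\end{example}

\begin{example}[The risk must be conditional on the history]\label{ex:history}
Let the $x_n$ be fair bits, let $v_1=1/2$, and let $v_n=x_1$ for $n\ge2$. Take $z_n=v_n$ and $c(v,z)=z$, and let $\cF$ consist of the constants $0$ and $1$. Both models minimize the unconditional expectation of $\cE$, with a value below $1/2$. Using this value as $\Delta$, with $\gamma=1/N$, gives a radius of at most $1/2+O(1/N)$. Yet each model has $\cE(f)-\beta=1-1/N$ with probability $1/2$.
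\end{example}

\begin{example}[Linear classes can need the error term]\label{ex:delta}
Let the $x_n$ be fair signs, $z=1$, $c(v,z)=\max\{z,0\}$, and $f_\theta(x,v)=\theta x$ with $|\theta|\le1$. Then $R(f_\theta)=\frac12+\frac12(1-|\theta|)^2$, so we may take $f^*=f_1$. The difference $\cE(f_1)-\cE(f_{-1})=-\frac1N\sum_n x_n$ exceeds any radius of order $(\log N)/N$ with probability tending to $1/2$.
\end{example}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:mid}]
Put $u=(s^2-t^2)/8$ and $a=|s-t|$. Since $|s+t|+|s-t|=2\max\{|s|,|t|\}$, we have $|s+t|\le2-a\le2e^{-a/2}$. Hence $|u|\le\frac a4e^{-a/2}\le a$, and Taylor's theorem gives
\[
e^u\le1+u+\frac{u^2}{2}e^{|u|}\le1+u+\frac{a^2}{32}.
\]
Substituting $\frac{a^2}{4}=\frac{s^2+t^2}{2}-\bigl(\frac{s+t}{2}\bigr)^2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K=|\cN_\gamma|$. Fix $h\in\cN_\gamma$, let $m=(g_{f^*}+g_h)/2$, and put
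\[
b_n=\tfrac12\bigl(r_n(f^*)-r_n(h)\bigr)+\bigl(r_n(f^*)-r_n(m)\bigr).
\]
Apply Lemma~\ref{lem:mid} with $s=g_{f^*}(x_n,v_n)-c(v_n,z_n)$ and $t=g_h(x_n,v_n)-c(v_n,z_n)$, and take conditional expectations:
\begin{equation}\label{eq:step}
\E\bigl[e^{(\ell_n(f^*)-\ell_n(h))/8}\bigm|\cH^{n-1}\bigr]\le1+b_n/8\le e^{b_n/8}.
\end{equation}
Since $b_n$ is determined by $\cH^{n-1}$, the tower property shows that
\[
W=\prod_{n=1}^N e^{(\ell_n(f^*)-\ell_n(h)-b_n)/8}
\]
has expectation at most $1$. By Markov's inequality, $W\le K/\delta$ with probability at least $1-\delta/K$. After taking logarithms, this event reads
\begin{equation}\label{eq:pair}
\cE(f^*)-\cE(h)\le\frac8N\log\frac K\delta+\tfrac12\bigl(R(f^*)-R(h)\bigr)+\bigl(R(f^*)-R(m)\bigr).
\end{equation}
The middle term is at most $0$ by \eqref{eq:opt}, and the last is at most $\Dmid\le\Delta$.

With probability at least $1-\delta$, inequality \eqref{eq:pair} holds for all $h\in\cN_\gamma$. On this event, take any $f\in\cF$ and choose $h\in\cN_\gamma$ within distance $\gamma$ of it. Then $|g_h-g_f|\le LM\gamma$. Squaring is $2$-Lipschitz on $[-1,1]$, so $\cE(h)\le\cE(f)+2LM\gamma$. Therefore $\cE(f^*)\le\cE(f)+\epsilon_N$ for every $f\in\cF$, which means that $f^*\in\cU_{\epsilon_N}$.
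\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
A maximal $\gamma$-separated subset of the unit ball is a $\gamma$-covering. The open balls of radius $\gamma/2$ around its points are disjoint and lie in a ball of radius $1+\gamma/2$, so it has at most $(1+2/\gamma)^d$ points. Now apply Theorem~\ref{thm:main} with $\gamma=1/N$.

If $g_{f^*}=\mu$, then $\Dmid=0$ by \eqref{eq:deltas}. If $c$ is affine in $z$, then $\{g_f:f\in\cF\}$ is convex. Whenever this set is convex it contains every midpoint $(g_{f^*}+g_f)/2$, and $\Dmid=0$ by \eqref{eq:opt}.
\end{proof}

We close with two variations, neither of which is needed for the results above.

\begin{remark}[The total error]\label{rem:total}
For $\Delta=\Dtot$, even Lemma~\ref{lem:mid} can be skipped. For $p,q\in[0,1]$, convexity gives
\[
2^{p-q}\le(1+p)(1-q/2)\le1+p-q/2 .
\]
So $W=\prod_n2^{\ell_n(f^*)-\ell_n(h)}\,e^{-r_n(f^*)+r_n(h)/2}$ has expectation at most $1$. Moreover, $R(f^*)-R(h)/2\le\Dtot/2\le\Dtot\log2$. The rest of the proof then yields the radius $\frac1N\log_2(K/\delta)+2LM\gamma+\Dtot$. The two chord bounds used here are the familiar ones from the proof of the multiplicative Chernoff bound.
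\end{remark}

\begin{remark}[A data-dependent minimizer]\label{rem:random}
Like the original proof, Theorem~\ref{thm:main} treats $f^*$ as fixed. Suppose instead that $f^*$ is whichever model minimizes $R$ along the realized history. The derivation of \eqref{eq:pair} did not use optimality. Thus, with probability at least $1-\delta$, it holds for all pairs $(h',h)\in\cN_\gamma^2$ in place of $(f^*,h)$, with $K^2$ in place of $K$. Choose $h'$ within distance $\gamma$ of $f^*$. Then $R(h')\le R(f^*)+2LM\gamma$, $R(h)\ge R(f^*)$ and $R(m)\ge R(\mu)$, so the risk terms total at most $3LM\gamma+\Dapp$. Passing from $h'$ and $h$ back to $f^*$ and $f$ costs another $4LM\gamma$. Hence the radius $\frac8N\log(K^2/\delta)+7LM\gamma+\Dapp$ suffices.
\end{remark}

\end{document}
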